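# Largest Weak Symmetries of Hyperbolic Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamical system can be weakly invariant under many different connected Lie groups. We ask when one of these groups contains all the others. For smooth Axiom A flows without cycles on closed connected manifolds, we prove that a largest weak symmetry exists if and only if the system is not periodically forced, meaning that no smooth circle-valued function of the state advances at unit rate. For complete systems on noncompact manifolds with a compact global attractor and the same hyperbolicity, the same criterion governs the non-expanding weak symmetries, a class that includes all proper ones. The proof shows that symmetry generators are determined by finite jets along any one trajectory, and then reconstructs a smooth forcing phase from an infinite family of them. When such a system has a sink, we also obtain a sharp bound on the dimension of its largest non-expanding weak symmetry.

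## I. Introduction

The more symmetry a system has, the further it can be reduced. Classically invariant systems split into cascades [3], and group affine systems have state-independent error dynamics [4]. Welde and van Goor [1] unified these two classes through *weak invariance*, in which the symmetry group itself evolves by automorphisms. With Link [2], they extended the notion to control systems, determined which subgroups of a weak symmetry are again weak symmetries, and enlarged the four-dimensional symmetry of an aerial vehicle to a nine-dimensional weak one.

It is natural to ask whether such enlargement must end, that is, whether a system has a *largest* weak symmetry. To our knowledge, this question has not been studied. Its counterpart for strong symmetry is the theory of centralizers, developed for contractions [5], hyperbolic systems [6]–[8], and affine systems [9]. Infinitesimally, that theory concerns the kernel of the Lie derivative, whereas weak symmetries involve all of its eigenvalues at once. The Lie derivative has a discrete spectrum of resonances for Morse–Smale flows [10] and for Axiom A flows with transversality [11]. Discreteness does not settle our question, because a single closed trajectory can contribute infinitely many resonances with the same real part [10].

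In this work, we answer the question for complete hyperbolic systems. After fixing terminology (in Sec. II), we show that a periodically forced system has two weak symmetries that no Lie group can combine, and we prove a unique continuation principle for symmetry generators (in Sec. III). That principle combines Kopell's estimate for flat maps commuting with a contraction [5] with propagation along stable and unstable manifolds, an idea used for centralizers in [7], [9]. We then prove (in Sec. IV) that periodic forcing is the *only* obstruction, where on noncompact manifolds we consider only non-expanding symmetries. The result resembles the alternative between mixing and constant-time suspension for transitive Anosov flows [12], but it needs no transitivity, transversality, nonresonance, or genericity assumption. We also compute the largest weak symmetry of a standard attitude gradient system before concluding (in Sec. V).

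## II. Mathematical Preliminaries

Throughout, $M$ is a connected smooth ($C^\infty$) manifold without boundary, of dimension $n\ge1$, with an auxiliary Riemannian distance $d$. The system is a **complete** vector field $V\in\mathfrak X(M)$ with flow $\tau$.

### A. Vector Fields and Jets

For a real or complex vector field $X$, let $DX=[X,V]$. Then $\frac{\mathrm d}{\mathrm dt}(\tau_t)_*X=(\tau_t)_*DX$, so $(\tau_t)_*=e^{tD}$ on every finite-dimensional $D$-invariant space of vector fields.

The *$m$-jet* $\mathrm j^mX(p)$ records the derivatives of $X$ at $p$ of order at most $m$. The flow induces linear isomorphisms $\tau_t^{(m)}$ between the finite-dimensional spaces of $m$-jets, such that
$$\mathrm j^m\big((\tau_t)_*X\big)(\tau_tp)=\tau_t^{(m)}\,\mathrm j^mX(p).\tag{1}$$

### B. Weak Invariance

Let $\Phi$ be an effective action of a connected Lie group $G$ on $M$, and let $\mathfrak g_M$ be its Lie algebra of infinitesimal generators. Following [1], [2], $V$ is *weakly $\Phi$-invariant* if the residual $\Delta(g)=\Phi_g^*V-V$ lies in $\mathfrak g_M$ for all $g\in G$. We then call $\Phi$ a *weak symmetry*. By [1, Thm. 1], there is a flow of automorphisms $\sigma_t$ of $G$ with
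$$\tau_t\circ\Phi_g=\Phi_{\sigma_t(g)}\circ\tau_t.\tag{2}$$
One weak symmetry *contains* another if its algebra of generators contains that of the other.

**Fact 1** (Palais [13, Ch. IV]). *A finite-dimensional Lie subalgebra of $\mathfrak X(M)$ generated by complete vector fields is the algebra of generators of an effective action of a connected Lie group.*

### C. Hyperbolic Systems

We call $V$ *dissipative* if some compact invariant set $A$ attracts every compact set. Then $A$ is the union of all relatively compact trajectories. If $M$ is compact, then $A=M$.

A *basic set* is a compact invariant set that is hyperbolic, topologically transitive, and locally maximal. Hyperbolic equilibria are included. A *connection* from one basic set to another (or to itself) is a trajectory in $A$, lying outside both, that converges to the first in backward time and to the second in forward time.

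We call $V$ *hyperbolic* if it is dissipative and has disjoint basic sets $\Lambda_1,\dots,\Lambda_\rho$ such that:

- every trajectory converges to one of them in forward time,
- every trajectory in $A$ converges to one of them in backward time, and
- the connections among them form no directed cycle.

This class includes all Axiom A flows without cycles on closed manifolds, hence all Morse–Smale and Anosov flows. We will use the following standard consequences of shadowing and the stable manifold theorem.

**Fact 2** (cf. [14, Chs. 5–6]). *For a hyperbolic system, there is $\alpha>0$ such that each basic set $\Lambda=\Lambda_i$ has the following properties.*

1. *$\Lambda$ is an equilibrium or contains a periodic trajectory.*
2. *If $\tau_tp\to\Lambda$ as $t\to\infty$, then $d(\tau_tp,\tau_tq)=O(e^{-\alpha t})$ for some $q\in\Lambda$. The same holds in backward time.*
3. *For any $q,q'\in\Lambda$, there are $z\in\Lambda$ and $s\in\mathbb R$ such that $d(\tau_{-t}z,\tau_{-t}q)$ and $d(\tau_tz,\tau_{t+s}q')$ are $O(e^{-\alpha t})$ as $t\to\infty$.*

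### D. Exponential Polynomials

We will also need one result from number theory.

**Fact 3** (Skolem–Mahler–Lech [15]). *Let $a_1,\dots,a_m$ be nonzero complex polynomials, and let $z_1,\dots,z_m$ be nonzero complex numbers such that $z_l/z_{l'}$ is not a root of unity for $l\ne l'$. Then $\sum_l a_l(k)z_l^k$ vanishes for only finitely many $k\in\mathbb Z$.*

## III. Modes of a Dynamical System

In this section, we place all weak symmetries of $V$ inside one (possibly infinite-dimensional) Lie algebra and study its elements.

### A. Weak Symmetries and Modes

**Lemma 1.** *An effective action $\Phi$ of a connected Lie group is a weak symmetry if and only if $D\mathfrak g_M\subseteq\mathfrak g_M$.*

*Proof.* We have $\frac{\mathrm d}{\mathrm ds}\Delta(\exp s\xi)=\Phi_{\exp s\xi}^*D\xi_M$. Setting $s=0$ gives necessity. Conversely, suppose $D\mathfrak g_M\subseteq\mathfrak g_M$. Since each $\Phi_g^*$ preserves $\mathfrak g_M$, integration gives $\Delta(\exp\xi)\in\mathfrak g_M$. The identity $\Delta(gh)=\Phi_h^*\Delta(g)+\Delta(h)$ extends this to all of $G$. ∎

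**Definition 1.** For $\lambda\in\mathbb C$, let $E_\lambda$ be the space of complex vector fields annihilated by some power of $D-\lambda$. A *mode* is a finite sum of such fields. For $\beta\in\mathbb R$, let
$$\mathfrak F_\beta=\bigoplus_{\operatorname{Re}\lambda\le\beta}E_\lambda .$$
A weak symmetry is *non-expanding* if $\mathfrak g_M\subseteq\mathfrak F_0$.

By Lemma 1, every generator of a weak symmetry is a mode. Since $D$ is a derivation, $[E_\lambda,E_\mu]\subseteq E_{\lambda+\mu}$. Thus the modes form a Lie algebra, of which $\mathfrak F_0$ is a subalgebra.

The cascade decomposition in [1] uses proper actions. For dissipative systems, these are automatically non-expanding.

**Proposition 1.** *Let $V$ be dissipative. There is $L\ge0$ such that $\operatorname{Re}\lambda\ge-L$ whenever $E_\lambda\neq0$, and also $\operatorname{Re}\lambda\le L$ if $M$ is compact. Moreover, every proper weak symmetry is non-expanding.*

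*Proof.* Choose $L\ge0$ with $\|\mathrm d\tau_{\pm1}\|\le e^L$ on a compact neighborhood $B$ of $A$. Suppose $DX=\lambda X$ and $X(p)\ne0$. The trajectory of $p$ eventually stays in $B$, where $X$ is bounded. Hence, for integers $t\ge0$,
$$|X(p)|=\big|\mathrm d\tau_{-t}\,e^{\lambda t}X(\tau_tp)\big|\le Ce^{(L+\operatorname{Re}\lambda)t},$$
so $\operatorname{Re}\lambda\ge-L$. For compact $M$, reversing time gives the upper bound.

Now let $\Phi$ be a proper weak symmetry. By (2), $\sigma_t$ acts on $\mathfrak g\simeq\mathfrak g_M$ as $e^{tD}$. The subgroup $K=\{g:\Phi_g(A)=A\}$ is compact and $\sigma_t$-invariant. The automorphism group of a compact connected Lie group has compact identity component, so $D$ has only imaginary eigenvalues on the Lie algebra $\mathfrak k$ of $K$.

Let $\xi\in\mathfrak g$ lie in the sum of the generalized eigenspaces with $\operatorname{Re}\lambda>0$, and let $g=\exp s\xi$. Then $\sigma_{-t}(g)\to e$ as $t\to\infty$. For $p\in A$, (2) shows that the trajectory of $\Phi_g(p)$ is relatively compact, so $\Phi_g(p)\in A$. As $s\in\mathbb R$ is arbitrary, $\xi\in\mathfrak k$, and therefore $\xi=0$. ∎

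### B. Periodically Forced Systems

**Definition 2.** The system $V$ is *periodically forced* if there are $c>0$ and a smooth map $\theta:M\to\mathbb R/c\mathbb Z$ such that $\theta(\tau_tp)=\theta(p)+t$ for all $p$ and $t$.

The standard example is $\dot x=f(x,\theta)$, $\dot\theta=1$. Such a phase prevents weak symmetries from being combined.

**Proposition 2.** *A periodically forced system has two non-expanding weak symmetries that are not contained in any common weak symmetry.*

*Proof.* Let $\omega=2\pi/c$ and $Y_k=e^{\mathrm ik\omega\theta}V$ for $k\in\mathbb Z$. Then
$$DY_k=-\mathrm ik\omega Y_k,\qquad [Y_l,Y_k]=\mathrm i\omega(k-l)Y_{k+l}.$$
For $k\ge1$, the fields $V,\operatorname{Re}Y_k,\operatorname{Im}Y_k$ thus span a $D$-invariant Lie algebra. They are complete, being bounded multiples of $V$. By Fact 1 and Lemma 1, this algebra defines a weak symmetry. The fields $Y_{\pm1},Y_{\pm2}$ generate every $Y_k$, so no finite-dimensional Lie algebra contains the algebras for both $k=1$ and $k=2$. ∎

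### C. Unique Continuation of Modes

For the rest of this section, $V$ is hyperbolic and $\beta\in\mathbb R$ is fixed. Call $p,q\in M$ *linked* if $d(\tau_tp,\tau_tq)=O(e^{-\alpha|t|})$ as $t\to\infty$, or if $p,q\in A$ and the same holds as $t\to-\infty$. This relation is reflexive, symmetric, and preserved by the flow.

**Lemma 2.** *For each $m\ge0$, there is $\psi(m)\ge m$ such that for all linked $p,q$ and all $X\in\mathfrak F_\beta$,*
$$\mathrm j^{\psi(m)}X(q)=0\ \Longrightarrow\ \mathrm j^mX(p)=0.$$

*Proof.* Let $B$ and $L$ be as in Proposition 1, and set $\gamma=1+\max(|\beta|,L)$. Choose $L_m$ with $\|\tau^{(m)}_{\pm1}\|\le e^{L_m}$ over $B$. Then choose $N=\psi(m)\ge m$ with $\alpha(N+1-m)>L_m+\gamma$.

The fields $X_t=e^{tD}X$ lie in a finite-dimensional space on which every eigenvalue of $D$ has real part in $[-L,\beta]$. Their $C^{N+1}$ norms on $B$ are therefore $O(e^{\gamma|t|})$.

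Suppose that $p,q$ are linked in forward time and $\mathrm j^NX(q)=0$. By (1), $\mathrm j^NX_t(\tau_tq)=0$. Taylor's theorem, applied in finitely many charts covering $A$, gives
$$|\mathrm j^mX_t(\tau_tp)|\le Ce^{\gamma t}e^{-\alpha(N+1-m)t}$$
for large $t$. By (1) again, for integers $t\to\infty$,
$$|\mathrm j^mX(p)|\le C'e^{L_mt}\,|\mathrm j^mX_t(\tau_tp)|\to0.$$
For a backward link, both trajectories lie in $A$, and the same estimates apply as $t\to-\infty$. ∎

**Lemma 3.** *For all $p,q\in M$, there is $t\in\mathbb R$ such that $p$ and $\tau_tq$ are joined by a chain of $4\rho$ links.*

*Proof.* Call two trajectories linked if they contain linked points. Since the flow preserves links, it suffices to join the trajectories of $p$ and $q$. By Fact 2:

- every trajectory is linked to one in a basic set;
- two trajectories in the same basic set are joined by two links;
- a connection is linked to a trajectory in each of its two basic sets.

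It therefore suffices to show that the undirected graph of basic sets and connections is connected. For a component $I$ of this graph, let $M_I$ be the set of points converging in forward time to some $\Lambda_i$ with $i\in I$. These finitely many nonempty sets partition the connected manifold $M$, so we need only prove that they are closed.

If $M_I$ is not closed, its closure, being invariant, meets some $\Lambda_l$ with $l\notin I$. Let $U$ be a compact neighborhood of $\Lambda_l$ disjoint from the other basic sets. Points of $M_I$ approaching $\Lambda_l$ first reach $\partial U$ at times tending to infinity. A limit $z\in\partial U\cap\overline{M_I}$ of these exit points has its backward trajectory in $U$. Thus $z$ lies on a connection from $\Lambda_l$ to some $\Lambda_{l'}$. Then $l'\notin I$, and $\overline{M_I}$ meets $\Lambda_{l'}$. Repeating the argument produces a directed cycle, a contradiction. ∎

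**Proposition 3.** *There is a function $\Psi:\mathbb N\to\mathbb N$ with the following property. For all $p,q\in M$, there is $t\in\mathbb R$ such that for all $m\ge0$ and $X\in\mathfrak F_\beta$,*
$$\begin{aligned}\mathrm j^{\Psi(m)}X(\tau_tq)=0\ &\Longrightarrow\ \mathrm j^mX(p)=0,\\ \mathrm j^{\Psi(m)}X(p)=0\ &\Longrightarrow\ \mathrm j^mX(\tau_tq)=0.\end{aligned}\tag{3}$$
*In particular, with $r=\Psi(0)$, any $X\in\mathfrak F_\beta$ whose $r$-jet vanishes along one entire trajectory is zero.*

*Proof.* Let $\Psi$ be the $4\rho$-fold iterate of $\psi$, and apply Lemma 2 in each direction along the chain given by Lemma 3. The last claim is the first implication with $m=0$ and $p$ arbitrary. ∎

## IV. Existence of Largest Weak Symmetries

We now show that a hyperbolic system with infinitely many independent modes in some $\mathfrak F_\beta$ is periodically forced. The phase will come from the time shifts in (3). The difficulty is that these shifts are not, a priori, unique or even continuous.

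Two lemmas will supply the regularity. Call a nonempty set $Z\subseteq M$ *thick* if, for every open set $U$ meeting $Z$, the union of the trajectories through $Z\cap U$ is not a null set. In a *flow box* (a chart $(x,t)$ in which $V=\partial_t$), the graph of any continuous function $t=u(x)$ on an open domain is thick.

**Lemma 4.** *Suppose $V$ has no equilibria. Every set that meets all trajectories has a thick subset. If $X,DX,\dots,D^mX$ vanish on a thick set $Z$, then $\mathrm j^mX$ vanishes on $Z$.*

*Proof.* Let $Z_0$ meet all trajectories. Remove from $Z_0$ every member $U$ of a countable base for which the trajectories through $Z_0\cap U$ fill a null set. The trajectories through all the removed points still fill a null set, so the remainder is thick.

For the second claim, work in a flow box, where $D=-\partial_t$ on components. Suppose a smooth real function $g$ satisfies $g=\partial_tg=0$ on $Z$. We claim that $\mathrm dg=0$ on $Z$. Otherwise, near some point of $Z$, the set $H=\{g=0\}$ is a hypersurface containing $Z$, and $V$ is tangent to $H$ at every point of $Z\cap H$. The map $(s,h)\mapsto\tau_sh$ on $\mathbb R\times H$ is then critical on $\mathbb R\times(Z\cap H)$. By Sard's theorem, this contradicts thickness.

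Consequently, if $\partial_t^lg=0$ on $Z$ for all $l\le m$, then each first partial derivative of $g$ has the same property with $m-1$ in place of $m$. Induction on $m$ finishes the proof. ∎

The second lemma follows from theorems of Malgrange, Joris, and Swan, as shown in the appendix.

**Lemma 5.** *Let $g(x,t)$ be a smooth real function near $(0,0)$ such that $g(0,\cdot)$ has a zero of finite order $\nu$ at $0$. Let $u$ be continuous with $u(0)=0$, and let $\mu$ be an integer with $\nu/2<\mu\le\nu$. If $g(x,\cdot)$ vanishes to order at least $\mu$ at $u(x)$ for every $x$ near $0$, then $u$ is smooth near $0$.*

**Theorem 1.** *Let $V$ be a complete hyperbolic system on a connected manifold. If $\mathfrak F_\beta$ is infinite-dimensional for some $\beta\in\mathbb R$, then $V$ is periodically forced.*

*Proof.* At an equilibrium, Proposition 3 would embed $\mathfrak F_\beta$ in a finite-dimensional space of jets. Hence $V$ has no equilibria, and Fact 2 provides a periodic point $o$. After rescaling time (and $\beta$), we may assume $\tau_{2\pi}o=o$. Let $\Psi$ and $r$ be as in Proposition 3.

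*Step 1: A family of eigenfields.* Let $X\in E_\lambda\subseteq\mathfrak F_\beta$ satisfy $\mathrm j^rX(o)=0$. By (1), the polynomial $t\mapsto e^{-\lambda t}\,\mathrm j^r(e^{tD}X)(o)$ vanishes on $2\pi\mathbb Z$, hence identically. So $\mathrm j^rX$ vanishes along the trajectory of $o$, and $X=0$. Each such $E_\lambda$ is thus finite-dimensional, and $D$ has infinitely many eigenvalues on $\mathfrak F_\beta$.

If $X\in\mathfrak F_\beta$ is nonzero and $DX=\lambda X$, then $\mathrm j^rX(o)$ is a nonzero eigenvector of $\tau^{(r)}_{2\pi}$ with eigenvalue $e^{2\pi\lambda}$. Only finitely many such values can occur. Hence there are $\lambda\in\mathbb C$, an infinite set $S\subseteq\mathbb Z$, and fields $X_k\in\mathfrak F_\beta$ with
$$DX_k=(\lambda+\mathrm ik)X_k,\qquad \mathrm j^rX_k(o)\ne0\qquad(k\in S).\tag{4}$$
Let $\mathcal E$ be their linear span.

*Step 2: Jets as sequences.* Using the basis $(X_k)$, identify the algebraic dual of $\mathcal E$ with the space $\mathbb C^S$ of sequences. We write $k$ and $e^{\mathrm ikt}$ also for the corresponding sequences, and we multiply sequences termwise.

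Let $\mathcal J_m(p)\subset\mathbb C^S$ consist of the sequences $k\mapsto\ell(\mathrm j^mX_k(p))$, where $\ell$ is a linear functional on $m$-jets at $p$. This finite-dimensional space is the annihilator of $\{X\in\mathcal E:\mathrm j^mX(p)=0\}$. From (1) and (4),
$$\mathcal J_m(\tau_tp)=e^{-\mathrm ikt}\mathcal J_m(p),\qquad k\,\mathcal J_m(p)\subseteq\mathcal J_{m+1}(p).\tag{5}$$
Thus $\mathcal J(p)=\bigcup_m\mathcal J_m(p)$ is a module over the polynomial ring $\mathbb C[k]$. Taking annihilators in (3) with $q=o$, we may choose for each $p$ a time $t_p\in[0,2\pi]$ such that
$$\mathcal J_m(p)\subseteq e^{-\mathrm ikt_p}\mathcal J_{\Psi(m)}(o)\ \text{ for all } m,\qquad \mathcal J(p)=e^{-\mathrm ikt_p}\mathcal J(o).\tag{6}$$

*Step 3: The module $\mathcal J(o)$ is finitely generated.* The set $Z_0=\{\tau_{-t_p}p:p\in M\}$ meets every trajectory. By (5) and (6), every $X\in\mathcal E$ with $\mathrm j^rX(o)=0$ vanishes on $Z_0$.

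Choose a point $q$ in a thick subset of $Z_0$. If $X\in\mathcal E$ and $\mathrm j^r(D^lX)(o)=0$ for all $l\le m$, then $\mathrm j^mX(q)=0$ by Lemma 4. Taking annihilators,
$$\mathcal J_m(q)\subseteq\sum_{l=0}^m(\lambda+\mathrm ik)^l\,\mathcal J_r(o).$$
So $\mathcal J(q)$ is a submodule of the module generated by $\mathcal J_r(o)$. Since $\mathbb C[k]$ is Noetherian, $\mathcal J(q)$ is finitely generated. By (6), so is $\mathcal J(o)$.

*Step 4: The ambiguity in $t_p$ is discrete.* Let
$$\Theta=\{s\in\mathbb R: e^{\mathrm iks}\mathcal J(o)\subseteq\mathcal J(o)\}.$$
This set contains $2\pi\mathbb Z$ and is closed under addition. Let $\mathcal R\subset\mathbb C^S$ be the $\mathbb C[k]$-module generated by the sequences $e^{\mathrm iks}$ with $s\in\Theta$.

By (4), choosing $\ell$ outside countably many hyperplanes gives a sequence in $\mathcal J_r(o)$ with no zero term. Multiplication by this sequence embeds $\mathcal R$ in $\mathcal J(o)$, so $\mathcal R$ is a Noetherian module.

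Fix $s\in\Theta$ and let $\zeta=e^{\mathrm is}$. The submodules generated by $1,\zeta^k,\dots,\zeta^{mk}$ stabilize as $m$ grows. Hence, for some $m$ and some polynomials $a_l$,
$$\zeta^{mk}=\sum_{l<m}a_l(k)\,\zeta^{lk}\qquad\text{for all }k\in S.$$
Since $S$ is infinite, Fact 3 forces $\zeta$ to be a root of unity.

Finitely many of the sequences $e^{\mathrm iks}$ generate $\mathcal R$, and each takes finitely many values. These generators are therefore all constant on some infinite set $S'\subseteq S$, so every element of $\mathcal R$ agrees with a polynomial on $S'$. For *every* $s\in\Theta$, the bounded sequence $e^{\mathrm iks}$ must then be constant on $S'$. Fixing distinct $k_1,k_2\in S'$, we obtain $(k_1-k_2)\Theta\subseteq2\pi\mathbb Z$.

Thus $\Theta/2\pi\mathbb Z$ is a finite subsemigroup of the circle, hence a subgroup. We conclude that $\Theta=c\mathbb Z$ for some $c>0$.

*Step 5: A continuous phase.* Define $\theta:M\to\mathbb R/c\mathbb Z$ by $\theta(p)=t_p \bmod c$. By (6) and Step 4,
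$$\theta(p)=t \bmod c\quad\Longleftrightarrow\quad\mathcal J(p)\subseteq e^{-\mathrm ikt}\mathcal J(o).\tag{7}$$
Together with (5), this gives $\theta(\tau_tp)=\theta(p)+t$.

Let $p_l\to p$, and consider any subsequence along which $t_{p_l}$ converges to some $t$. The finite-dimensional space $\mathcal J_{\Psi(m)}(o)$ is closed under termwise limits, and each $\mathrm j^mX_k$ is continuous. The inclusion in (6) therefore passes to the limit, giving $\mathcal J_m(p)\subseteq e^{-\mathrm ikt}\mathcal J_{\Psi(m)}(o)$ for all $m$. By (7), $\theta(p)=t\bmod c$. Since $[0,2\pi]$ is compact, $\theta$ is continuous.

*Step 6: The phase is smooth.* Fix any $q\in M$, and let $\Sigma$ be the level set of $\theta$ through $q$. As $p$ ranges over $\Sigma$, the time $t_p$ takes finitely many values, and (6) gives
$$\mathcal J_0(p)\subseteq e^{-\mathrm ikt_p}\mathcal J_r(o)\subseteq\mathcal J(q).$$
Hence there is a single $N\ge r$ with $\mathcal J_0(p)\subseteq\mathcal J_N(q)$ for all $p\in\Sigma$. Equivalently,
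$$X\in\mathcal E,\quad \mathrm j^NX(q)=0\quad\Longrightarrow\quad X|_\Sigma=0.\tag{8}$$

In a flow box centered at $q$, write $\theta(x,t)=\theta(q)+t-u(x)$, where $u$ is continuous and $u(0)=0$. The graph of $u$ is a thick subset of $\Sigma$. It remains to show that $u$ is smooth near $0$.

Since $\mathcal E$ is infinite-dimensional, it contains some $X\neq0$ with $\mathrm j^{3N}X(q)=0$. In the flow box,
$$\mathrm j^NX(0,t)=\mathrm j^N(e^{-tD}X)(q).$$
The right-hand side is analytic in $t\in\mathbb R$, and it is not identically zero by Proposition 3. Its order of vanishing $\nu$ at $t=0$ is thus finite, and $\nu>2N$ by the choice of $X$.

For $l<\nu$, we have $\mathrm j^N(D^lX)(q)=0$, so $D^lX$ vanishes on $\Sigma$ by (8). By Lemma 4, $\mathrm j^{\nu-1}X$ vanishes on the graph of $u$.

By the definition of $\nu$, some partial derivative $g$, of order at most $N$, of a component of $\operatorname{Re}X$ or $\operatorname{Im}X$ has the property that $g(0,\cdot)$ vanishes at $0$ to order exactly $\nu$. By the previous paragraph, $g(x,\cdot)$ vanishes at $u(x)$ to order at least $\nu-N>\nu/2$. Lemma 5 shows that $u$ is smooth near $0$. As $q$ was arbitrary, $\theta$ is smooth. ∎

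We can now answer the question posed in the introduction.

**Theorem 2.** *For a complete hyperbolic system $V$ on a connected manifold $M$, the following are equivalent:*

- *(a) $V$ is not periodically forced;*
- *(b) $\mathfrak F_\beta$ is finite-dimensional for every $\beta\in\mathbb R$;*
- *(c) some non-expanding weak symmetry contains every non-expanding weak symmetry (and hence every proper one);*
- *(d) any two non-expanding weak symmetries are contained in a common weak symmetry.*

*If $M$ is compact, these are also equivalent to:*

- *(e) some weak symmetry contains every weak symmetry.*

*Proof.* Theorem 1 shows that (a) implies (b).

Assume (b). The generators of all non-expanding weak symmetries generate a $D$-invariant real Lie subalgebra of $\mathfrak F_0$. It is finite-dimensional and generated by complete fields, so it defines a weak symmetry by Fact 1 and Lemma 1. Together with Proposition 1, this proves (c). If $M$ is compact, the Lie algebra of all modes equals $\mathfrak F_L$ by Proposition 1. The same argument, applied to all weak symmetries, then proves (e).

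Each of (c) and (e) implies (d), and (d) implies (a) by Proposition 2. ∎

**Remark 1.** Neither restriction in Theorem 2 can simply be dropped.

For $\dot x=-x$ on $\mathbb R^2$, each complete field $x_1^k\partial_2$ is an eigenfield of $D$ with eigenvalue $k-1$, and thus generates a weak symmetry. So (e) can fail on a noncompact manifold even when (a) holds.

Hyperbolicity cannot be replaced by global asymptotic stability either. Consider
$$\dot x=-\frac{x^3}{1+x^2},\qquad \dot y=-y,$$
and let $h(x)=|x|e^{-1/(2x^2)}$, with $h(0)=0$. Then $\dot h=-h$. For $0<a\le1$, the fields $h^a\partial_y$ are smooth, complete eigenfields with distinct eigenvalues $a-1\le0$. Thus (a) holds and (c) fails.

### A. Systems with an Equilibrium

Condition (a) is often immediate. It holds if $V$ has two closed trajectories with incommensurable periods. It also holds if $H^1(M;\mathbb R)=0$, since $\theta$ would then lift to a real function that is unbounded on $A$. Finally, it holds whenever $V$ has an equilibrium, and a single sink even controls the size of the largest group.

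**Corollary 1.** *Let $V$ be a complete hyperbolic system with an equilibrium $q$ whose eigenvalues $\lambda_1,\dots,\lambda_n$ have negative real parts. Then $V$ has a largest non-expanding weak symmetry, of dimension at most*
$$\#\Big\{(i,\kappa)\in\{1,\dots,n\}\times\mathbb Z_{\ge0}^n:\ \operatorname{Re}\lambda_i\le\sum_l\kappa_l\operatorname{Re}\lambda_l\Big\}.$$
*Equality holds for every stable linear system on $\mathbb R^n$.*

*Proof.* Existence follows from Theorem 2. By Proposition 3, the map $X\mapsto\mathrm j^rX(q)$ is injective on $\mathfrak F_0$. Since $V(q)=0$, this map intertwines $D$ with an operator on $r$-jets. That operator is block triangular by degree, and its eigenvalues, with multiplicity, are $\lambda_i-\sum_l\kappa_l\lambda_l$ for $|\kappa|\le r$. This gives the bound.

If $V$ is linear, the real polynomial fields in $\mathfrak F_0$ form a $D$-invariant Lie algebra of exactly this dimension. Let $\mathcal P$ be the span of the polynomial generalized eigenfunctions of $V$ whose eigenvalues have real part at least $\min_i\operatorname{Re}\lambda_i$. This space is finite-dimensional and contains the coordinate functions. A polynomial field in $E_\lambda$ shifts these eigenvalues by $-\lambda$, so our algebra preserves $\mathcal P$. Along each of its fields, a basis of $\mathcal P$ obeys a linear differential equation, so the field is complete. Fact 1 and Lemma 1 now apply. ∎

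The polynomial fields in the linear case are those of sub-resonance type, in the sense of Guysinsky and Katok [16]. The next example shows how much larger than the strong symmetry the largest weak symmetry can be.

**Corollary 2.** *Let $C=\operatorname{diag}(c_1,c_2,c_3)$ with $c_1>c_2>c_3>0$, and let $V$ be the gradient of $R\mapsto\operatorname{tr}(CR)$ for a bi-invariant metric on $\mathrm{SO}(3)\simeq\mathbb{RP}^3$. The largest weak symmetry of $V$ is the projective action of the 15-dimensional group $\mathrm{PSL}(4,\mathbb R)$. Its largest connected strong symmetry has dimension 3.*

*Proof.* In terms of a unit quaternion $z$, we have $\operatorname{tr}(CR)=z^\top\Gamma z$, where
$$\Gamma=\operatorname{diag}(c_1+c_2+c_3,\ c_1-c_2-c_3,\ c_2-c_1-c_3,\ c_3-c_1-c_2)$$
has strictly decreasing entries. Up to a rescaling of time, the flow is $[z]\mapsto[e^{t\Gamma}z]$. The projective action is thus a weak symmetry by Lemma 1.

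Every mode of a stable linear system is polynomial. Indeed, the homogeneous Taylor components of a field in $E_\lambda$ also lie in $E_\lambda$, so only finitely many are nonzero. Subtracting them leaves a mode that is flat at the origin, which vanishes by Proposition 3.

Our flow is stable and linear in the affine chart $z_0\ne0$, and its time reversal is stable and linear in the chart $z_3\ne0$. A real mode is therefore polynomial in both charts. It extends holomorphically to $\mathbb{CP}^3\setminus\{z_0=z_3=0\}$, and then to $\mathbb{CP}^3$ by Hartogs' theorem. Holomorphic vector fields on $\mathbb{CP}^3$ are projective, so the mode lies in $\mathfrak{sl}(4,\mathbb R)$. It commutes with $V$ exactly when it is diagonal. ∎

## V. Conclusion

We have shown that a hyperbolic system on a closed connected manifold has a largest weak symmetry exactly when it is not periodically forced. For complete hyperbolic systems on noncompact manifolds, the same holds among non-expanding weak symmetries. The largest group need not act freely or properly, but it contains every connected weak symmetry that does. For unforced systems in this class, the search for cascade decompositions as in [1] with connected groups thus reduces to a search among the $D$-invariant subalgebras of one finite-dimensional Lie algebra. The corresponding question for nonhyperbolic systems and for general systems with inputs is not settled here.

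## Appendix

We deduce Lemma 5 from the following two results.

**Fact 4** (Joris [17]). *If $f$ is a real function on an open subset of Euclidean space, and $f^2$ and $f^3$ are smooth, then $f$ is smooth.*

**Fact 5** (Swan [18, §2]). *Let $R\subseteq R'$ be an integral extension of commutative rings such that every homomorphism from $R$ to a field $F$ extends uniquely to a homomorphism $R'\to F$. Then each element of $R'$ lies in a subring obtained from $R$ by finitely many adjunctions of an element whose square and cube are already present.*

*Proof of Lemma 5.* By the Malgrange preparation theorem [19, Ch. V], near $(0,0)$ the function $g$ is a nonvanishing smooth multiple of a polynomial $P(x,t)$ that is monic of degree $\nu$ in $t$ and has smooth coefficients. For $x$ near $0$, we thus have
$$P(x,t)=\big(t-u(x)\big)^\mu\,Q(x,t),$$
where $Q(x,\cdot)$ is a real monic polynomial of degree $\nu-\mu$.

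Let $R'$ be the real polynomial ring in an indeterminate $\mathbf u$ and the coefficients of a generic monic polynomial $\mathbf Q(t)$ of degree $\nu-\mu$. Let $R\subseteq R'$ be the $\mathbb R$-subalgebra generated by the coefficients of $\mathbf P=(t-\mathbf u)^\mu\mathbf Q$. The coefficients of a monic factor of $\mathbf P$ are integral over $R$, so $R'$ is integral over $R$.

Consider a homomorphism $R\to F$ to a field, which necessarily has characteristic zero. By integrality, it extends to a homomorphism $R'\to\overline F$. Any such extension sends $\mathbf u$ to the only root of the image of $\mathbf P$ whose multiplicity exceeds $\nu/2$. This root is fixed by the Galois group, so it lies in $F$. Division then determines the image of $\mathbf Q$ and shows that it lies in $F[t]$. The extension is therefore unique and takes values in $F$, so Fact 5 applies.

Substituting $u(x)$ and the coefficients of $Q(x,\cdot)$ defines a homomorphism from $R'$ to the real functions on a neighborhood of $0$. It sends $R$ to smooth functions. By Fact 4, this property survives each adjunction in Fact 5. Hence every element of $R'$ is sent to a smooth function, and in particular $u$ is smooth. ∎
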